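# Sharp Error Floors for Multiobjective Optimization over Probability Measures via Two Rotated Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

A compromise between several log-concave targets can be computed by lifting measures to transport maps and running an accelerated proximal gradient method (Nguyen, 2026). With exact steps, the Pareto merit function converges to zero. In practice, the maps are affine or are gradients of an input-convex neural network (ICNN). We determine the worst-case cost of this restriction. In dimension $d$ and at condition number $\kappa$, the smallest reachable merit is $\frac d2\log\log\kappa+O(d)$ for Gaussian iterates, and $\frac d2\log\min\{d,\log\kappa\}+O(d)$ for ICNNs of any fixed depth and unlimited width. The lower bound uses only two targets, each of which a one-layer ICNN represents exactly. For the upper bound, we show that every target has a Gaussian approximation with Kullback–Leibler (KL) error at most $\frac d2\log\log\kappa+4d$. Thus, for $\kappa\le e^d$, networks and Gaussians have the same worst-case error up to $O(d)$.

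## 1. Introduction

Federated and multi-task inference call for one distribution that fits several posteriors $\pi_i\propto e^{-V_i}$. Nguyen (2026) studies this as the Pareto problem
$$
\min_{\mu\in\mathcal P_2(\mathbb R^d)}\big(G_1(\mu),\dots,G_K(\mu)\big),\qquad G_i(\mu)=\mathrm{KL}(\mu\|\pi_i). \tag{1}
$$
The methods of that paper represent each iterate by a Brenier map from a base measure. With exact proximal steps, the accelerated method MWAPG-SC reduces a merit function $u_0$ at the rate $(1-\kappa^{-1/2})^k$.

The implementations restrict the map: it is either affine or the gradient of a one-layer ICNN, applied to a Gaussian base. The rate survives if the step errors decay (Theorem 5.8 there), but the network's error is left uncertified. We ask how small $u_0$ can become when iterations, particles and width are all unlimited.

A lower bound meets two difficulties. First, the number of parameters is unlimited, so we cannot count them. Second, KL controls the network only where the base measure has mass, so we cannot argue from the range of its gradient. We handle both with a *linear comparison inequality*. It says that an ICNN responds to a random jump along one of $2d$ fixed directions at least as strongly as to Gaussian noise of comparable length. The Brenier potential of our compromise violates it. **We make the following contributions.**

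**A hard compromise between easy targets.** We construct two targets that a one-layer ICNN represents exactly. Every fixed-depth network that worsens neither objective has $u_0\ge\frac d2\log\min\{d,\log\kappa\}-O(d)$. Using $\ell$ layers lowers this bound by only $d\log\log(e\ell)$ (Theorem 4.2).

**Matching upper bounds.** Every target has a Gaussian approximation with error at most $\frac d2\log\log\kappa+4d$, where the standard estimate is $\frac d2\log\kappa$ (Theorem 5.1). Together with a bound free of $\kappa$, this determines both worst-case floors, including the leading constant (Theorem 5.2).

**Consequences for the implementation.** For one-layer networks, the floor is at least linear in $d$ for every $\kappa>1$ (Proposition 5.3). The step errors of the inexact method cannot, in general, be made to vanish (Corollary 5.4).

## 2. Related work

**Optimization over measures.** Nguyen (2026) lifts the multiobjective method of Tanabe et al. (2023) to the cone of Brenier maps. Ushiyama et al. (2026) and Nylöf et al. (2026) study single-objective accelerated methods, and the latter prove iteration lower bounds by reduction to Euclidean problems. Park et al. (2026) prove query lower bounds for Gaussian variational inference. These results concern the speed of convergence, whereas ours concern the value that can be reached. The usual bound on that value is $\frac d2\log\kappa$, given by the Gaussian warm start at the mode (Dalalyan, 2017).

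**Expressivity of ICNNs.** ICNNs (Amos et al., 2017) of unbounded depth approximate Brenier maps (Huang et al., 2021). Valerdi (2024) and Bakaev et al. (2025a) prove depth lower bounds for exact representation. Bakaev et al. (2025b) and Bakaev & Yehudayoff (2026) study the depth needed to approximate a simplex. These results are about polytopes and do not determine the KL error for smooth, strongly log-concave targets.

**Convex geometry.** Our example uses Kashin's theorem (Kashin, 1977; Szarek, 1978). Its one-layer case with hard walls is close to the classical fact that such bodies contain no large zonoid (Figiel & Johnson, 1980; Ball, 1991). We use Ehrhard's inequality as in Paouris & Valettas (2018). Comparing a log-concave vector with a Gaussian through stochastic localization is an idea of Eldan & Lehec (2014), used for lower estimates by Bizeul & Klartag (2025). Those comparisons lose logarithms of the dimension. Using the third-moment bound of Letwin (2026), we allow a few exceptional eigenvalues and lose only a logarithm of $\kappa$.

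## 3. Setting

**Notation.** We write $\gamma=\mathcal N(0,I_d)$, $g\sim\gamma$ and $\xi\sim\mathcal N(0,1)$. The norm of $\mathcal L^2(\gamma)$ is $\|\cdot\|_\gamma$, and $H(\mu)=\int\mu\log\mu$. Also $t_\pm=\max\{\pm t,0\}$, and $c,C$ denote positive universal constants.

**Objectives and merit function.** An *instance* consists of a nondegenerate Gaussian start $\mu_0$ and $K\ge2$ targets whose potentials are $m$-strongly convex and $L$-smooth, with $L/m\le\kappa$. By Proposition 3.3 of Nguyen (2026), the Pareto points are $\pi_\lambda\propto e^{-\sum_i\lambda_iV_i}$ for $\lambda$ in the simplex $\Delta_K$, and
$$
u_0(\mu):=\sup_\rho\min_i\,[G_i(\mu)-G_i(\rho)]=\min_{\lambda\in\Delta_K}\mathrm{KL}(\mu\|\pi_\lambda). \tag{2}
$$
The level set is $\mathcal S_0=\{\mu:G_i(\mu)\le G_i(\mu_0)\ \forall i\}$. Exact iterates stay in $\mathcal S_0$, and the monotone safeguard of that paper enforces this for inexact ones.

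**Families of iterates.** Let $\mathcal C_0$ be the affine functions. The ICNNs of depth $\ell$ form the convex cone
$$
\mathcal C_\ell=\Big\{a+\sum_{h=1}^n\sigma_h\circ f_h:\ n\ge0,\ a\in\mathcal C_0,\ f_h\in\mathcal C_{\ell-1},\ \sigma_h:\mathbb R\to\mathbb R\text{ convex nondecreasing}\Big\}.
$$
Width and weights are unrestricted. Let
$$
\mathcal M_\ell=\{(\nabla\varphi)_\#\gamma:\ \varphi\in\mathcal C_\ell,\ \|\nabla\varphi\|_\gamma<\infty\},
$$
and let $\mathcal M_G$ be the Gaussians. Every convex function of one variable has the form $a(t)+\sigma_1(t)+\sigma_2(-t)$. Hence $\mathcal C_1$ consists of all finite sums of convex ridge functions $\phi(\langle\theta,x\rangle)$. It contains the softplus network with quadratic skip connection used by Nguyen (2026), and $\mathcal M_G\subset\mathcal M_1\subset\mathcal M_2\subset\cdots$.

**Error floor.** The *floor* of a family $\mathcal M$ on an instance is $\inf\{u_0(\mu):\mu\in\mathcal M\cap\mathcal S_0\}$. We write $\mathcal E_G(d,\kappa)$ and $\mathcal E_\ell(d,\kappa)$ for the suprema of the floors of $\mathcal M_G$ and $\mathcal M_\ell$ over all instances.

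## 4. A hard compromise through two rotated cubes

**Two bases.** Kashin's theorem gives a universal $c_0\in(0,1]$ and, for every $d$, orthonormal bases $a_1,\dots,a_d$ and $a_{d+1},\dots,a_{2d}$ such that
$$
\mathbb E|\langle J,y\rangle|\ge c_0|y|/\sqrt d\qquad\text{for all }y\in\mathbb R^d. \tag{3}
$$
Here $J=\pm a_j$ has a uniform index and a uniform sign, and is independent of $g$. Our main tool is the following consequence; the proof is in Appendix A.

**Lemma 4.1 (Comparison inequality).** *For all $d,\ell\ge1$ there is $s$ with $\sqrt d\le s\le C\sqrt{d\log(e\ell)}$ such that*
$$
2\,\mathbb Ef(g)\le\mathbb Ef(g+sJ)+f(0)\qquad\text{for all }f\in\mathcal C_\ell .
$$

**Two targets.** Let $\kappa\ge3$ and $w(t)=(|t|-1)_+^2$. We define
$$
V_i(x)=\frac{|x|^2}2+\frac{\kappa-1}2\sum_{j=(i-1)d+1}^{id}w(\langle a_j,x\rangle)\quad(i=1,2),\qquad \mu_0=\mathcal N\Big(0,\frac{I}{2\log\kappa}\Big). \tag{4}
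$$
Both potentials are $1$-strongly convex and $\kappa$-smooth. Each target is a Gaussian confined to a cube by soft walls, and a compromise must respect both cubes.

The intersection of the cubes has volume at least $c^d$, so a compromise loses only $O(d)$ in entropy. A Gaussian must instead shrink by a factor $\sqrt{\log\kappa}$ to avoid the walls. The next theorem shows that, for $\kappa\le e^d$, a network of fixed depth loses as much (proof in Appendix B).

**Theorem 4.2 (Lower bound).** *There is a universal $C_0$ such that the following holds for all $d,\ell\ge1$ and $\kappa\ge3$, with*
$$
\Gamma=\frac d2\log\min\{d,\log\kappa\}-d\log\log(e\ell)-C_0d .
$$
*On the instance (4):*

*(a) $\pi_1,\pi_2\in\mathcal M_1$, and $u_0(\mu_0)\le\frac d2\log\log\kappa+d$;*

*(b) every $\mu\in\mathcal M_\ell\cap\mathcal S_0$ has $u_0(\mu)\ge\Gamma$;*

*(c) every $\mu\in\mathcal M_\ell$ has $\mathrm{KL}(\mu\|\pi_\lambda)\ge\Gamma$ whenever $\frac14\le\lambda_1\le\frac34$;*

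*(d) every $\mu\in\mathcal M_G\cap\mathcal S_0$ has $u_0(\mu)\ge\frac d2\log\log\kappa-C_0d$.*

Fix the depth and let $\kappa\to\infty$ with $\kappa\le e^d$. By (a) and (b), a run that stays in $\mathcal S_0$ removes only a vanishing fraction of the initial merit, although either objective alone can be brought to zero.

## 5. Worst-case analysis

We now show that no instance is substantially harder. We start with a single target (proof in Appendix C).

**Theorem 5.1 (Upper bounds).** *Let $\pi\propto e^{-V}$, where $V$ is $m$-strongly convex and $L$-smooth, and let $\kappa\ge\max\{L/m,3\}$.*

*(a) Some Gaussian $\mu$ has $\mathrm{KL}(\mu\|\pi)\le\frac d2\log\log\kappa+4d$.*

*(b) Some $\mu\in\mathcal M_1$ has $\mathrm{KL}(\mu\|\pi)\le\frac d2\log d+8d$.*

The lifted objectives are convex, so these bounds extend to any number of targets within the level set. This gives our main result (proof in Appendix D).

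**Theorem 5.2 (Sharp floors).** *For all $d,\ell\ge1$ and $\kappa\ge3$,*
$$
\Big|\mathcal E_G(d,\kappa)-\frac d2\log\log\kappa\Big|\le Cd,
$$
$$
-d\log\log(e\ell)-Cd\ \le\ \mathcal E_\ell(d,\kappa)-\frac d2\log\min\{d,\log\kappa\}\ \le\ Cd .
$$

These lower bounds are informative only for large $\kappa$. For the one-layer architecture, a floor of order $d$ is already present when $\kappa$ is close to one (proof in Appendix E).

**Proposition 5.3 (Well-conditioned case).** *Let $1<\kappa\le2$ and $d\ge C$. There is a target $\pi$ with condition number at most $\kappa$ such that*
$$
\mathrm{KL}(\gamma\|\pi)\ge c(\kappa-1)^2d,\qquad \inf_{\mu\in\mathcal M_1}\mathrm{KL}(\mu\|\pi)\ge\mathrm{KL}(\gamma\|\pi)-Cd^{2/3}.
$$

Take all targets equal to this $\pi$ and combine with Theorem 5.2. It follows that $\mathcal E_1(d,\kappa)$ has exact order $d\log(1+\min\{d,\log\kappa\})$ for all $\kappa\ge3$ and $d\ge C$.

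**Inexact proximal steps.** Let $\eta_k$ be the step errors in Theorem 5.8 of Nguyen (2026), which assumes $\sum_k\eta_k<\infty$. When $\Gamma>0$, no training procedure can meet this assumption on the following instance (proof in Appendix D).

**Corollary 5.4 (Persistent errors).** *Take as targets the compromises $\pi_{(1/4,3/4)}$ and $\pi_{(3/4,1/4)}$ of (4), with the same $\mu_0$. Every inexact run of MWAPG-SC with iterates in $\mathcal M_\ell$ and finite errors $\eta_k$ satisfies $\limsup_k\eta_k\ge\Gamma/\sqrt\kappa$.*

*Remark 5.5.* Ensembles help little. A mixture of $N$ measures satisfies $\mathrm{KL}(\sum_nq_n\mu_n\|\pi)\ge\sum_nq_n\mathrm{KL}(\mu_n\|\pi)-\log N$. Hence Theorem 4.2(c) holds for mixtures of $e^d$ networks, with $C_0+1$ in place of $C_0$.

## 6. Conclusion

We determined, up to $O(d)$, how close the Gaussian and ICNN implementations of the lifted methods can come to the Pareto set in the worst case. Representing every target exactly does not imply representing their compromises: two product measures already give the largest possible floor.

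Our bounds have large constants, so they do not predict the errors in the planar experiments of Nguyen (2026). We do not claim that the dependence on depth is sharp. The results concern one gradient map applied to a Gaussian base; compositions of maps and bases adapted to the targets are not covered.

## A. Proof of the comparison inequality (Lemma 4.1)

Set
$$
p_0=c_0^2/8,\qquad \tau=\sqrt{2\log(4\ell/p_0)},\qquad T=60\tau/p_0,\qquad s=2T\sqrt d/c_0 .
$$
Then $\tau\ge1$ and $s$ has the stated size. Since $\mathbb E\langle J,y\rangle^2=|y|^2/d$, the Paley–Zygmund inequality, (3) and the symmetry of $J$ give
$$
\mathbb P\big(s\langle J,y\rangle\ge T|y|\big)\ge p_0\qquad\text{for all }y. \tag{5}
$$
Let $\chi(t)=\mathbb E(\xi-t)_+=(2\pi)^{-1/2}\int_0^\infty ye^{-(y+t)^2/2}dy$. This function is decreasing, $\chi(t)\ge-t$, and
$$
\chi(t+u)\le e^{-u^2/2}\chi(t)\qquad(t,u\ge0). \tag{6}
$$
Write $Y=g+sJ$, $\mathcal A(f)=\mathbb Ef(g)-f(0)$ and $\mathcal B(f)=\mathbb Ef(Y)-f(0)$. Both functionals are linear, vanish on affine functions and are nonnegative on convex ones. We must prove $\mathcal A\le\frac12\mathcal B$ on $\mathcal C_\ell$.

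*Step 1 (jumps control the gradient).* Let $\psi$ be convex and Lipschitz, and let $p\in\partial\psi(0)$. The function $q=\psi-\psi(0)-\langle p,\cdot\rangle$ is convex and nonnegative, so $q(Y)\ge(s\langle J,\nabla q(g)\rangle)_+$. By (5),
$$
\mathbb E|\nabla\psi(g)-p|\le\frac{\mathcal B(\psi)}{p_0T}. \tag{7}
$$

*Step 2 (a dichotomy).* Let $f$ be convex and Lipschitz, $\psi=f_+$ and $D=\mathbb E|\nabla\psi(g)|$. We claim that
$$
\mathbb E\psi(g)\le5\tau D\qquad\text{or}\qquad\mathbb Ef_-(g)\le2De^{-\tau^2/2}. \tag{8}
$$
Let $\Phi$ be the distribution function of $\xi$. By Ehrhard (1983), $t\mapsto\Phi^{-1}(\mathbb P(f(g)\le t))$ is concave. Hence $f(g)$ has the law of $F(\xi)$ for a convex nondecreasing $F$, and $F(0)_+$ is a median of $\psi(g)$. The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) gives
$$
\mathbb E|\psi(g)-F(0)_+|\le\mathbb E|\psi(g)-\mathbb E\psi(g)|\le\sqrt{\pi/2}\,D .
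$$
If $F(0)\le0$, the first alternative follows. Otherwise, let $\alpha$ be the right derivative of $F$ at $0$. Then $\alpha/\sqrt{2\pi}\le\mathbb E(F(\xi)-F(0))_+\le\sqrt{\pi/2}\,D$, so $\alpha\le\pi D$.

If $F(0)\le\tau\alpha$, then $\mathbb E\psi(g)\le(\pi\tau+\sqrt{\pi/2})D\le5\tau D$. If $F(0)>\tau\alpha$, then $F(\xi)\ge\alpha(\tau+\xi)$, and (6) gives $\mathbb Ef_-(g)\le\alpha\chi(\tau)\le2De^{-\tau^2/2}$. This proves (8).

*Step 3 (one unit).* Let $f$ be convex and Lipschitz with $\mathcal A(f)\le\rho\mathcal B(f)$, where $\frac14\le\rho\le1$. We show that $\psi=f_+$ satisfies
$$
\mathcal A(\psi)\le\Big(\rho+\frac1{4\ell}\Big)\mathcal B(\psi). \tag{9}
$$
Let $b=f(0)$ and $p\in\partial f(0)$. The hypothesis gives $\mathbb Ef(g)\le\rho\,\mathbb E\psi(Y)+(1-\rho)b_+$. Since $\psi=f+f_-$,
$$
\mathcal A(\psi)\le\rho\mathcal B(\psi)+\mathbb Ef_-(g). \tag{10}
$$
If $b>0$ and $p=0$, then $f_-=0$ and we are done. If $b>0$ and $p\neq0$, put $t=b/|p|$ and $a=b+\langle p,\cdot\rangle\le f$. By (5),
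$$
\mathbb Ef_-(g)\le|p|\chi(t),\qquad\mathcal B(\psi)\ge\mathbb Ea_+(Y)-b=\mathbb Ea_-(Y)\ge p_0|p|\chi(t-T). \tag{11}
$$
When $t\ge T/2$, (6) gives $\chi(t)\le e^{-T^2/8}\chi(t-T/2)\le e^{-\tau^2/2}\chi(t-T)$. Thus $\mathbb Ef_-(g)\le\mathcal B(\psi)/(4\ell)$, and (9) follows from (10).

Two cases remain.

- If $b\le0$, then $0\in\partial\psi(0)$.
- If $0<t<T/2$, then $p\in\partial\psi(0)$, and (11) gives $|p|\le2\mathcal B(\psi)/(p_0T)$.

In both cases (7) yields $D\le3\mathcal B(\psi)/(p_0T)=\mathcal B(\psi)/(20\tau)$. By (8), either $\mathcal A(\psi)\le\mathbb E\psi(g)\le\mathcal B(\psi)/4$, or $\mathbb Ef_-(g)\le\mathcal B(\psi)/(4\ell)$. Each implies (9).

*Step 4 (networks).* Let $\mathcal R_0=\mathcal C_0$, and let $\mathcal R_i$ consist of the finite sums $a+\sum_h(f_h)_+$ with $a$ affine and $f_h\in\mathcal R_{i-1}$. These are increasing convex cones of Lipschitz functions. By (9), linearity and induction, $\mathcal A\le(\frac14+\frac i{4\ell})\mathcal B$ on $\mathcal R_i$ for $i\le\ell$.

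Every convex nondecreasing activation is an increasing, locally uniform limit of maxima of finitely many supporting lines. Each such maximum has the form $\alpha+\beta t+\sum_jc_j(t-t_j)_+$ with $\beta,c_j\ge0$. Substituting them into $f\in\mathcal C_\ell$ gives functions in $\mathcal R_\ell$ that increase pointwise to $f$. Monotone convergence completes the proof. ∎

## B. Proof of Theorem 4.2 (lower bound)

*Step 1 (the objectives).* Let $W_i(\mu)=\sum_j\int w(\langle a_j,x\rangle)\,d\mu$, summed over the $i$-th basis, and let $W=W_1+W_2$. Then
$$
\mathrm{KL}(\mu\|\pi_\lambda)=\mathrm{KL}(\mu\|\gamma)+\frac{\kappa-1}2\big(\lambda_1W_1(\mu)+\lambda_2W_2(\mu)\big)+\log z_\lambda, \tag{12}
$$
where $z_\lambda\le1$ is the normalizing constant of $\pi_\lambda$ relative to $\gamma$. By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $z_\lambda\ge\mathbb P(|\xi|\le1)^{2d}\ge e^{-d}$, and
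$$
u_0(\mu)\ge\mathrm{KL}(\mu\|\gamma)-d\ge H(\mu)+\frac d2\log(2\pi)-d. \tag{13}
$$

*Step 2 (part (a)).* Each $\pi_i$ is a product measure in its own basis. Its Brenier potential is therefore a sum of $d$ convex ridge functions, so $\pi_i\in\mathcal M_1$.

Let $v^2=1/(2\log\kappa)<1$. Then $\mathrm{KL}(\mu_0\|\gamma)\le\frac d2\log(2\log\kappa)$, and
$$
\mathbb Ew(v\xi)=2v^2\,\mathbb E(\xi-1/v)_+^2\le v^2e^{-1/(2v^2)}\le1/\kappa .
$$
By (12), $u_0(\mu_0)\le G_i(\mu_0)\le\frac d2\log\log\kappa+d\le d\sqrt\kappa$.

*Step 3 (the walls).* Suppose that $\mu\in\mathcal S_0$, or that $\mathrm{KL}(\mu\|\pi_\lambda)\le d\sqrt\kappa$ for some $\lambda_1\in[\frac14,\frac34]$. In either case (12) gives $\frac{\kappa-1}8W(\mu)\le d(\sqrt\kappa+1)$, so
$$
W(\mu)\le20d/\sqrt\kappa. \tag{14}
$$
Since $\Gamma\le d\sqrt\kappa$, parts (b) and (c) follow once we show that every $\mu\in\mathcal M_\ell$ satisfying (14) has $u_0(\mu)\ge\Gamma$.

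*Step 4 (the network must contract).* Let $\mu=Z_\#\gamma$ be such a measure, with $Z=\nabla\varphi$, and let $M=\mathbb E\langle g,Z(g)\rangle\ge0$. Put
$$
r^2=\tfrac16\min\{d,\log\kappa\},\qquad\omega=r/s,
$$
and let $X\sim\mathcal N(0,(1+\omega^2)I)$ be independent of $J$. Note that $\omega^2\le\frac16$ and $d\omega^2\le r^2$.

For $|y|\le r$, the density of $X+y$ relative to $\gamma$ has squared $\mathcal L^2(\gamma)$ norm
$$
(1-\omega^4)^{-d/2}\exp\Big(\frac{|y|^2}{1-\omega^2}\Big)\le e^{3r^2}\le\sqrt\kappa. \tag{15}
$$
The Poincaré inequality gives $\varphi\in\mathcal L^2(\gamma)$, so all expectations below are finite.

Apply Lemma 4.1 to $x\mapsto\varphi(z+\omega x)$, which lies in $\mathcal C_\ell$, and average over $z\sim\gamma$:
$$
\mathbb E\varphi(X)-\mathbb E\varphi(g)\le\mathbb E\varphi(X+rJ)-\mathbb E\varphi(X).
$$
By convexity, the left side is at least $(\sqrt{1+\omega^2}-1)M\ge\omega^2M/3$, and the right side is at most $r\,\mathbb E\langle J,Z(X+rJ)\rangle$.

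Now $\mathbb E(\langle J,Z(g)\rangle-1)_+^2=W(\mu)/(4d)$. By Cauchy–Schwarz, (14) and (15),
$$
\mathbb E\langle J,Z(X+rJ)\rangle\le1+\kappa^{1/4}\sqrt{W(\mu)/(4d)}\le1+\sqrt5\le4 .
$$
Hence $M\le12s^2/r$.

*Step 5 (entropy).* For $t>0$, the map $tZ$ is the optimal map from $\gamma$ to its pushforward. The inequality $\mathcal W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ of Talagrand (1996) therefore reads
$$
\|tZ-\mathrm{Id}\|_\gamma^2\le t^2\|Z\|_\gamma^2+d\log(2\pi)+2H(\mu)-2d\log t .
$$
Expanding the square gives $H(\mu)+\frac d2\log(2\pi)\ge d\log t+\frac d2-tM$.

Take $t=dr/(12s^2)$, so that $tM\le d$ and $t\ge cr/\log(e\ell)$. By (13), $u_0(\mu)\ge d\log t-\frac32d\ge\Gamma$ for a large enough $C_0$. This proves (b) and (c).

*Step 6 (part (d)).* For bounded $\kappa$ the claim follows from $u_0\ge0$, so assume that $\kappa$ exceeds a large constant. Let $\mu\in\mathcal S_0$ be Gaussian, and let $\bar v$ be the average of its standard deviations along $a_1,\dots,a_d$.

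Since $w$ is even and convex, centering $\mu$ and averaging these standard deviations cannot increase $W_1$. By (14),
$$
\mathbb P(|\xi|\ge2/\bar v)\le\mathbb Ew(\bar v\xi)\le20/\sqrt\kappa,
$$
so $\bar v\le C/\sqrt{\log\kappa}$. Hadamard's inequality and the AM–GM inequality give $H(\mu)\ge-\frac d2\log(2\pi e)-d\log\bar v$. Now (13) proves (d). ∎

## C. Proof of Theorem 5.1 (upper bounds)

We normalize potentials so that $\int e^{-V}=1$, and we translate $\pi$ to have mean zero. Let $\Sigma$ be its covariance and $X\sim\pi$.

**(a) Gaussians.** The Brascamp–Lieb inequality gives $\Sigma\preceq I/m$. After a linear change of variables, $X$ is therefore isotropic and $V$ is $\kappa$-smooth. Let $p=\log\kappa\ge1$ and $t=1/(36p)$. We will show that
$$
\mathbb EV\big(\tfrac14\sqrt t\,g\big)\le\mathbb EV(X)+\tfrac d4. \tag{16}
$$
Since $\mathbb EV(X)=-H(\pi)\le-H(\gamma)$, this gives
$$
\mathrm{KL}\big(\mathcal N(0,\tfrac t{16}I)\,\|\,\pi\big)\le\tfrac d4+\tfrac d2\log(576p)\le\tfrac d2\log\log\kappa+4d .
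$$
We prove (16) for every isotropic log-concave $X$ and every convex $\kappa$-smooth $V$. Such a $V$ grows at most quadratically. By truncating and renormalizing $X$, we may thus assume that $X$ is bounded.

*Step 1 (localization).* Eldan (2013) constructs a martingale of log-concave probability measures, started at the law of $X$ and driven by a Brownian motion $B$. Their means $b_u$ and covariances $A_u\succ0$ satisfy
$$
db_u=A_u^{1/2}dB_u,\qquad dA_u=\sum_{n=1}^dA_u^{1/2}T_{n}A_u^{1/2}\,dB_u^n-A_u\,du .
$$
Here $T_n=\mathbb E[U_nUU^\top]$, where $U$ follows the current measure, centered and multiplied by $A_u^{-1/2}$.

Letwin (2026, Theorem 1.2 and the proof of Theorem 1.1) shows that every isotropic log-concave $U$ satisfies
$$
\big\|\mathbb E[\langle U,\theta\rangle UU^\top]\big\|_{\rm HS}^2\le8\qquad(|\theta|=1).
$$
The left side equals $\theta^\top(\sum_nT_n^2)\theta$, so $\sum_nT_n^2\preceq8I$.

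*Step 2 (few small eigenvalues).* Let $y_i$ be the eigenvalues of $A_u^{-1}$, and write $T_n$ in the corresponding eigenbasis. By Itô's formula, the drift of $\operatorname{tr}A_u^{-p}$ is
$$
p\sum_iy_i^p+\frac p2\sum_{n,i,j}\frac{y_i^{p+1}-y_j^{p+1}}{y_i-y_j}(T_n)_{ij}^2,
$$
where the quotient is a derivative if $y_i=y_j$. By convexity of $y^p$, the quotient is at most $\frac{p+1}2(y_i^p+y_j^p)$. The drift is thus at most $(p+4p(p+1))\operatorname{tr}A_u^{-p}\le9p^2\operatorname{tr}A_u^{-p}$.

Hence $e^{-9p^2u}\operatorname{tr}A_u^{-p}$ is a nonnegative local supermartingale. Let $D_u=(\frac12I-A_u^{1/2})_+$, with the positive part taken spectrally. For $u\le t$,
$$
\mathbb E\operatorname{tr}D_u^2\le4^{-p}\,\mathbb E\operatorname{tr}A_u^{-p}\le d\,(e^{1/4}/4)^p\le d/\kappa .
$$
So $R=\int_0^tD_u\,dB_u$ has mean zero and $\mathbb E|R|^2\le d/\kappa$.

*Step 3 (comparison).* Put $S_u=A_u^{1/2}+D_u\succeq\frac12I$ and $N_u=\frac12\int_0^uS\,dB$, so that $N_t=\frac12(b_t+R)$.

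The function $v(u,x)=\mathbb EV(x+\frac14\sqrt{t-u}\,g)$ is convex in $x$. The process $v(u,N_u)$ has drift $\frac18\operatorname{tr}[(S_u^2-\frac14I)\nabla^2v]\ge0$, and it is a submartingale because $S_u$ is bounded. Therefore
$$
\mathbb EV\big(\tfrac14\sqrt t\,g\big)\le\mathbb EV(N_t)\le\tfrac12\mathbb EV(b_t)+\tfrac12\mathbb EV(R).
$$
Jensen's inequality gives $\mathbb EV(b_t)\le\mathbb EV(X)$ and $V(0)\le\mathbb EV(X)$. Smoothness gives $\mathbb EV(R)\le V(0)+\frac\kappa2\mathbb E|R|^2\le V(0)+\frac d2$. This proves (16).

**(b) One-layer networks.** We return to the original coordinates. If $x^*$ minimizes $V$, convexity and integration by parts give
$$
\mathbb EV(X)-V(x^*)\le\mathbb E\langle\nabla V(X),X-x^*\rangle=d .
$$
An isotropic log-concave random variable on $\mathbb R$ has density at most $1$, and it is nonnegative with probability at least $1/e$ (Lovász & Vempala, 2007). So for $|\Sigma^{-1/2}y|\le\frac1{10}$,
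$$
\mathbb P\big(V(X)\ge V(y)\big)\ge\mathbb P\big(\langle\nabla V(y),X-y\rangle\ge0\big)\ge\tfrac1e-\tfrac1{10}\ge\tfrac14 .
$$
By Markov's inequality and the Gaussian maximum-entropy property,
$$
V(y)\le V(x^*)+4d\le-H(\pi)+4d\le\tfrac12\log\det(2\pi e\Sigma)+4d .
$$
Let $\mu$ be uniform on the box aligned with the eigenvectors of $\Sigma$, with half-sides $\frac1{10}\sqrt{\lambda_j(\Sigma)/d}$. This box lies in the ellipsoid above, and its log-volume is $\frac12\log\det\Sigma-d\log(5\sqrt d)$. Hence $\mathrm{KL}(\mu\|\pi)\le\frac d2\log d+8d$. Finally, $\mu$ is a product measure in an orthonormal basis, so $\mu\in\mathcal M_1$. ∎

## D. Proofs of Theorem 5.2 and Corollary 5.4

*Proof of Theorem 5.2.* The lower bounds are Theorem 4.2(b) and (d).

For the upper bounds, fix an instance and let $\mathcal M$ be $\mathcal M_G$ or $\mathcal M_\ell$. Every $\pi_\lambda$ has condition number at most $\kappa$. Let $B$ be the resulting bound of Theorem 5.1 on $\inf_{\mu\in\mathcal M}\mathrm{KL}(\mu\|\pi_\lambda)$, taking the smaller of the two bounds for $\mathcal M_\ell$. If $u_0(\mu_0)\le B$, then $\mu_0$ itself shows that the floor is at most $B$. Assume otherwise.

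The Brenier maps from $\gamma$ to the members of $\mathcal M$ with finite entropy form a convex set, and every lifted objective is convex on it (Nguyen, 2026, Lemma 3.2). Moreover,
$$
\sum_i\lambda_i[G_i(\mu)-G_i(\mu_0)]=\mathrm{KL}(\mu\|\pi_\lambda)-\mathrm{KL}(\mu_0\|\pi_\lambda).
$$
Since $\Delta_K$ is compact, the minimax theorem (Fan, 1953) and (2) give
$$
\inf_{\mu\in\mathcal M}\max_i[G_i(\mu)-G_i(\mu_0)]=\max_\lambda\inf_{\mu\in\mathcal M}\big[\mathrm{KL}(\mu\|\pi_\lambda)-\mathrm{KL}(\mu_0\|\pi_\lambda)\big]\le B-u_0(\mu_0).
$$
For small $\epsilon>0$, some $\mu\in\mathcal M$ thus improves every objective by at least $u_0(\mu_0)-B-\epsilon>0$. It lies in $\mathcal S_0$, and the first expression in (2) gives $u_0(\mu)\le B+\epsilon$. ∎

*Proof of Corollary 5.4.* The Pareto set of this instance consists of the compromises of (4) with $\frac14\le\lambda_1\le\frac34$. By Theorem 4.2(c), $u_0(\mu_k)\ge\Gamma$ for all $k$.

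The bases $\gamma$ and $\mu_0$ differ by a dilation, so they give the same lifted problem. Any finite run can be continued with exact steps, which makes its errors summable. Theorem 5.8 of Nguyen (2026), with the radius bound in Lemma C.1 there, then gives
$$
\Gamma\le2(1-\theta)^k\max_iG_i(\mu_0)+\sum_{j<k}(1-\theta)^{k-1-j}\eta_j,\qquad\theta=\kappa^{-1/2}.
$$
Letting $k\to\infty$ yields $\Gamma\le\theta^{-1}\limsup_j\eta_j$. ∎

## E. Proof of Proposition 5.3 (well-conditioned case)

*Step 1 (the target).* Let $P(x)=d^{-1}\sum_{i<j<k}\epsilon_{ijk}x_ix_jx_k$ with random signs. Apply Hoeffding's inequality to the associated trilinear form on a $\frac16$-net of the sphere. This shows that some choice of signs satisfies $|P(\theta)|\le C/\sqrt d$ for all unit $\theta$. By polarization, $|P|\le Cd$, $|\nabla P|\le C\sqrt d$ and $\|\nabla^2P\|_{\rm op}\le C$ on the ball of radius $3\sqrt d$.

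Let $F=c_1\zeta(|x|/\sqrt d)P$, where $\zeta$ is a smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For a small universal $c_1$,
$$
\|\nabla^2F\|_{\rm op}\le1,\qquad\|\nabla F-c_1\nabla P\|_\gamma\le C,\qquad cd\le\mathcal I:=\|\nabla F\|_\gamma^2\le Cd .
$$
Here we used Gaussian concentration of $|g|$ and $\|\nabla P\|_\gamma^2=3\binom d3/d^2$.

Put $\beta=(\kappa-1)/3$ and $\pi\propto e^{-\beta F}\gamma$. Its condition number is at most $\frac{1+\beta}{1-\beta}\le\kappa$. For $\mu=Z_\#\gamma$,
$$
\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\gamma\|\pi)=\mathrm{KL}(\mu\|\gamma)+\beta\,\mathbb E[F(Z(g))-F(g)]. \tag{17}
$$

*Step 2 (the Gaussian error).* Take $Z=\mathrm{Id}-t\nabla F$ with $0\le t\le\frac12$. Change of variables and integration by parts give
$$
\mathrm{KL}(\mu\|\gamma)=\tfrac{t^2}2\mathcal I+\mathbb E\big[-t\Delta F-\log\det(I-t\nabla^2F)\big]\le\tfrac{t^2}2\mathcal I+t^2d .
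$$
So (17) is at most $-\beta t\mathcal I+t^2(\mathcal I+d)$. Choose $t=\beta\mathcal I/(2\mathcal I+2d)$. Since $\mathrm{KL}(\mu\|\pi)\ge0$, we obtain $\mathrm{KL}(\gamma\|\pi)\ge c\beta^2d$.

*Step 3 (ridge sums).* Let $Z=\nabla\varphi\in\mathcal L^2(\gamma)$, where $\varphi=a+\sum_h\phi_h(\langle\theta_h,\cdot\rangle)$ with $a$ affine, $|\theta_h|=1$ and $\phi_h\ge0$ convex. Put $\delta=\|Z-\mathrm{Id}\|_\gamma$. Each $\phi_h(\xi)$ is square integrable, since $\varphi(g)$ is.

Let $\omega_h$ be the positive measure $\phi_h''$ multiplied by the standard normal density. Integration by parts gives $\mathbb E[\phi_h(\xi)\mathrm{He}_n(\xi)]=\int\mathrm{He}_{n-2}\,d\omega_h$ for the monic Hermite polynomials $\mathrm{He}_n$.

The polynomials $|x|^2-d$, $P$ and $Q=|x|^4-2(d+2)|x|^2+d(d+2)$ have pure Hermite degrees $2$, $3$ and $4$. Their conditional means given $\langle\theta,g\rangle=t$ are $\mathrm{He}_2(t)$, $P(\theta)\mathrm{He}_3(t)$ and $\mathrm{He}_4(t)$. Therefore
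$$
\sum_h\omega_h(\mathbb R)=\mathbb E\langle g,Z(g)\rangle\le d+\sqrt d\,\delta,\qquad \sum_h\int(t^2-1)\,d\omega_h=\mathbb E\big[(\varphi-\tfrac12|g|^2)Q\big]\le5d\delta .
$$
The last bound uses the Poincaré inequality and $\|Q\|_\gamma^2=8d(d+2)$. Since the $\omega_h$ are positive, Cauchy–Schwarz gives
$$
|\mathbb E[\varphi P]|\le\frac C{\sqrt d}\sum_h\int|t|\,d\omega_h\le C\sqrt{d(1+\delta)}+Cd^{1/4}(1+\delta). \tag{18}
$$

*Step 4 (conclusion).* Talagrand's inequality gives $\mathrm{KL}(\mu\|\gamma)\ge\delta^2/2$, and smoothness gives
$$
\mathbb E[F(Z(g))-F(g)]\ge\langle\nabla F,Z-\mathrm{Id}\rangle_\gamma-\delta^2/2 .
$$
Also $\langle\nabla P,Z-\mathrm{Id}\rangle_\gamma=3\,\mathbb E[\varphi P]$. By Step 1, (18) and $\beta\le\frac13$, the difference (17) is at least
$$
\tfrac13\delta^2-C\sqrt{d(1+\delta)}-Cd^{1/4}(1+\delta)\ge-C'd^{2/3}
$$
for a universal $C'$. ∎
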